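# Edges of color cartoons: absence of junctions and a sharp curvature bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cartoon part $u$ that total variation models extract from a planar color image, the channels being coupled by the Euclidean (Frobenius) norm. The results hold for the TV-L1 model with any integrable image and for the ROF model with any bounded image. We prove that $u$ has no junction: every point is a continuity point or a two-sided jump point. The points where the jump is at least a given $\delta>0$ lie locally on finitely many $C^{1,1}$ curves. At almost every jump point, their curvature obeys the same sharp bound as for grayscale images. For TV-L1 this bound is the fidelity weight, whatever the number of channels. As an application, under weak enough smoothing both models turn three sectors of non-collinear colors into an image with infinitely many colors.

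**Key-words:** Color image decomposition, vectorial total variation, TV-L1 model, jump set, junctions, curvature.

## 1 Introduction

Total variation models, which go back to Rudin, Osher and Fatemi [18], split an image $f$ into a cartoon $u$ and a remainder $f-u$. For color images, Duval, Aujol and Vese [14] use the coupled total variation of Bresson and Chan [8], in which $Du$ is measured by its Frobenius norm. Among other energies, they minimize

$$|u|_{TV}+\frac1{2\lambda}\|f-u\|_{L^2}^2\qquad\text{(ROF)},\tag{1}$$

$$|u|_{TV}+\lambda\int_\Omega|f-u|\qquad\text{(TV-L1)},\tag{2}$$

where $|f-u|$ is the Euclidean norm. The cartoon is meant to carry the geometry of $f$, and we ask which geometry it is able to carry. Can three colors meet at a point, as they do at an occlusion? Can the coupling make an edge rougher, or more curved, than a gray edge?

For grayscale images the answers come from the coarea formula. Each level set of $u$ minimizes the perimeter plus a bounded bulk term, so its boundary is a $C^{1,1}$ curve with an explicit curvature bound (see Allard [2], Caselles, Chambolle and Novaga [9], and [11, 13] for TV-L1). In color there is no such formula, and Bredies, Iglesias and Walter [7] show that extreme points of vectorial total variation balls may take more than two values. Giacomelli and Łasica [15] obtain local estimates in one dimension. In higher dimension, the closest works are those of Valkonen [20] and of Chambolle and Łasica [10]. They prove that, for strictly convex fidelities, the jump set of $u$ is contained in that of $f$ up to a negligible set. The authors of [10] note that their approach does not seem to give further regularity. To our knowledge, the two questions above have not been studied for (1) and (2).

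We show that, in the plane, a color cartoon has no junction at any point, and that its edges lie on $C^{1,1}$ curves which satisfy the grayscale curvature bound almost everywhere on the jump set. Both the class $C^{1,1}$ and the constant are optimal. The absence of junctions depends on the coupling: it fails for the nuclear norm.

The difficulty is that the force exerted by the fidelity term is merely bounded, so the Euler–Lagrange equation cannot be differentiated. We start from the pairs of opposite inner variations used in [20, 10], and apply them to the dual field. They show that a translation by $h$ changes this field by $O(|h|^{1/2})$ in $L^2(|Du|)$. This is just enough to follow an edge, blurred at scale $\varepsilon$, over a length $\sqrt\varepsilon$, which is the scaling of a $C^{1,1}$ curve. Translations along the edge cost less than the others, and this gives the sharp constant.

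The paper is organized as follows. Section 2 defines a class of functions containing the cartoons of (1) and (2), and establishes two basic estimates. Section 3 states the main theorems and rules out junctions. Section 4 deals with the regularity and the curvature of the edges. Section 5 applies the results to the creation of new colors.

## 2 Definitions and properties of color cartoons

### 2.1 Notations

Let $\Omega\subset\mathbb R^2$ be a bounded convex open set and let $M\ge1$. Matrices of size $M\times2$ are endowed with the Frobenius product $a:b$ and norm $|a|$. The identity $2(1-a:b)=|a-b|^2+(1-|a|^2)+(1-|b|^2)$ shows that, for matrices of norm at most $1$,

$$|a-b|^2\le 2(1-a:b),\qquad 1-a:c\le 2(1-a:b)+2(1-b:c).\tag{3}$$

For $u\in BV_{loc}(\Omega,\mathbb R^M)$ we write $\mu=|Du|$ and $Du=A\mu$, with $|A|=1$. Thus $|u|_{TV}=\mu(\Omega)$. We refer to [3] for the theory of such functions.

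A point $x$ is a *jump point* if there are colors $u^+\ne u^-$ and a unit vector $n$ such that, as $r\to0$, $u(x+r\,\cdot)$ converges in $L^1_{loc}$ to the function equal to $u^\pm$ on $\{\pm y\cdot n>0\}$. The set of jump points is denoted by $J$. We call $x$ a *continuity point* if the essential oscillation of $u$ on $B_r(x)$ tends to $0$.

We fix a smooth radial probability density $\rho$, positive in the open unit disc and zero elsewhere. We set $\rho_t=t^{-2}\rho(\cdot/t)$ and $v_t=v*\rho_t$.

### 2.2 Cartoons

**Definition 2.1.** Let $\Lambda\ge0$. A function $u\in BV_{loc}(\Omega,\mathbb R^M)$ is a *$\Lambda$-cartoon* if there is a Borel matrix field $\xi$ with $|\xi|\le1$ such that $g=-\operatorname{div}\xi$ is a function with $|g|\le\Lambda$, and

$$\int\varphi\,d\mu=\int\varphi\,g\cdot u-\int u\cdot\xi\nabla\varphi\qquad\text{for all }\varphi\in C_c^\infty(\Omega).\tag{4}$$

Equation (4) means that $\xi:Du=|Du|$ in the sense of Anzellotti [5].

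**Proposition 2.2.** *If $f\in L^1$, every minimizer of (2) is a $\lambda$-cartoon. If $f\in L^\infty$, the minimizer of (1) is a $\Lambda$-cartoon with $\Lambda=\|f-u\|_\infty/\lambda\le\operatorname{diam}f(\Omega)/\lambda$.*

**Proof:** Both fidelity terms are convex and continuous on $L^2$, and $BV\subset L^2$. Hence the total variation has a subgradient $g$ at $u$, with $|g|\le\lambda$ for (2) and $g=(f-u)/\lambda$ for (1). In the second case $u$ takes its values in the closed convex hull of $f(\Omega)$, since projecting onto this set increases neither term of (1).

By homogeneity, $\langle g,w\rangle\le|w|_{TV}$ for all $w$, with equality for $w=u$. By [14, Theorem 2.2], the inequality implies that $g=-\operatorname{div}\xi$ for a field with $|\xi|\le1$ and zero normal trace. Take smooth functions $w_j\to u$ in $L^2$ with $|w_j|_{TV}\to|u|_{TV}$. The nonnegative function $|\nabla w_j|-\xi:\nabla w_j$ has integral $|w_j|_{TV}-\langle g,w_j\rangle\to0$. Multiplying it by $\varphi$ and integrating by parts gives (4) in the limit. ■

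In Sections 2 to 4, $u$ is a $\Lambda$-cartoon. Integrating by parts and using (4), we see that for every compact $K\subset\Omega$, as $\eta\to0$,

$$\int_K(1-\xi_\eta:A)\,d\mu\to0,\qquad\int_K\big(|\nabla u_\eta|-\xi:\nabla u_\eta\big)\,dx\to0.\tag{5}$$

All the arguments are local. The centers of the balls stay in a fixed compact subset of $\Omega$, and the radii are small. The positive constants $C,c$ may depend on this set, on $u$, on $\Lambda$, and on the threshold $\delta$ introduced in Section 3.

### 2.3 Inner variations

Let $X\in C_c^\infty(\Omega,\mathbb R^2)$ and $\phi_t=\mathrm{id}+tX$. We only consider $t$ such that $\phi_s(\operatorname{supp}X)\subset\Omega$ for $|s|\le|t|$. Set $A^t=A\operatorname{adj}(D\phi_t)$ and $\zeta^t=(\xi_\eta\circ\phi_t)\operatorname{cof}D\phi_t$. Piola's identity gives

$$-\operatorname{div}\zeta^t=(g_\eta\circ\phi_t)\det D\phi_t,\qquad
\partial_t\big[(g_\eta\circ\phi_t)\det D\phi_t\big]=\operatorname{div}\big[(g_\eta\circ\phi_t)\otimes\operatorname{adj}(D\phi_t)X\big].$$

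We integrate against $u$. Since $\zeta^t:A=(\xi_\eta\circ\phi_t):A^t$, we obtain

$$\Big|\int\big((\xi_\eta\circ\phi_t):A^t-\xi_\eta:A\big)\,d\mu\Big|\le\Lambda\Big|\int_0^t\!\!\int|A^sX|\,d\mu\,ds\Big|.\tag{6}$$

The first consequence is the classical monotonicity formula for generalized varifolds [1, 4].

**Lemma 2.3.** *The function $r\mapsto e^{\Lambda r}\mu(B_r(x))/r$ is nondecreasing.*

**Proof:** By (5) and (6), $\int(|A^t|-1)\,d\mu\ge-\Lambda|t|\int|X|\,d\mu+o(t)$. Now $A^t=A+tA\,((\operatorname{div}X)I-DX)$, so

$$\Big|\int(\operatorname{div}X-A:A\,DX)\,d\mu\Big|\le\Lambda\int|X|\,d\mu.$$

Take $x=0$ and $X(y)=\varphi(|y|/r)\,y$, with $\varphi$ nonincreasing, constant near $0$ and supported in $[0,1]$. The integrand on the left equals $\varphi+\frac{|y|}r\varphi'\,\big(1-|Ay|^2/|y|^2\big)$, which is at least $\varphi+\frac{|y|}r\varphi'$. Hence $m(r)=\int\varphi(|y|/r)\,d\mu$ satisfies $m-rm'\le\Lambda rm$. We conclude by letting $\varphi\uparrow1_{[0,1)}$. ■

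The density $\theta(x)=\lim_{r\to0}\mu(B_r(x))/2r$ therefore exists at every point and is upper semicontinuous. For small $t\le r$,

$$\theta(x)\le\frac{\mu(B_t(x))}t\le2\,\frac{\mu(B_r(x))}r\le C.\tag{7}$$

Next we set $d(y,z)=1-A(y):\xi(z)\ge0$.

**Lemma 2.4 (Translations).** *For almost every $h$ with $|h|\le R$,*

$$\int_{B_R(x)}d(y,y+h)\,d\mu(y)\le C\,\frac{|h|^2}R+2\Lambda\int_{B_{2R}(x)}|Ah|\,d\mu.\tag{8}$$

**Proof:** Take $X=\chi h$, where $0\le\chi\le1$ equals $1$ on $B_R$, is supported in $B_{2R}$ and satisfies $|\nabla\chi|\le2/R$. Then $\operatorname{adj}(D\phi_t)h=h$, so $A^tX=\chi Ah$. Moreover $A^{\pm1}=A\pm Z$ with $|Z|\le2|h|/R$, so $|A^1|+|A^{-1}|\le2+|Z|^2$. Adding (6) for $t=1$ and $t=-1$ gives

$$\sum_\pm\int_{B_{2R}}\big(|A^{\pm1}|-(\xi_\eta\circ\phi_{\pm1}):A^{\pm1}\big)\,d\mu\le\int_{B_{2R}}\big(|Z|^2+2(1-\xi_\eta:A)+2\Lambda|Ah|\big)\,d\mu.$$

Both integrands on the left are nonnegative. On $B_R$, the first one equals $1-\xi_\eta(y+h):A(y)$. By Fubini's theorem, for almost every $h$ we have $\xi_\eta(y+h)\to\xi(y+h)$ for $\mu$-almost every $y$. It remains to let $\eta\to0$ and to use (5) and (7). ■

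We measure the local oscillation of $\xi$ by the excess

$$E(x,t)=t^{-3}\int_{B_t(x)}\int_{B_t(x)}d(y,z)\,dz\,d\mu(y).$$

**Corollary 2.5.** *We have*

$$E(x,t)\le C\sqrt t.\tag{9}$$

*If the graph of a continuous function $\gamma$ on an interval $I$ lies in a ball of radius $R\ge t$, then*

$$\int_IE\big((s,\gamma(s)),t\big)\,ds\le C\Big(\frac{t^2}R+tR\Big).\tag{10}$$

**Proof:** Write $z=y+h$ and integrate (8) over $|h|\le2t$. For (9), choose $R=\sqrt t$. For (10), use the radius $2R$, and note that a given $y$ belongs to $B_t((s,\gamma(s)))$ only for $s$ in an interval of length $2t$. ■

Let $\bar\xi(x,t)$ be the mean of $\xi$ on $B_t(x)$. By (3), Jensen's inequality and (9),

$$\int_{B_t(x)}|A-\bar\xi(x,t)|^2\,d\mu\le t\,E(x,t)\le Ct^{3/2}.\tag{11}$$

## 3 Absence of junctions: presentation and mathematical analysis

### 3.1 Presentation

For $\delta>0$, let $J_\delta=\{\theta\ge\delta\}$. This set is closed in $\Omega$. Our two main results are the following.

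**Theorem 3.1 (No junction).** *Let $u$ be a $\Lambda$-cartoon and let $x\in\Omega$.*

*(i) If $\theta(x)=0$, then $x$ is a continuity point.*

*(ii) If $\theta(x)>0$, then $x$ is a jump point, and $u^+(x)-u^-(x)=\theta(x)\tau(x)$ with $|\tau(x)|=1$.*

*(iii) On each $J_\delta$, the matrix $\tau\otimes n$ is locally Hölder continuous with exponent $1/4$.*

In particular, $J_\delta$ is the set of points where $u$ jumps by at least $\delta$.

**Theorem 3.2 (Edges).** *Let $u$ be a $\Lambda$-cartoon.*

*(i) Near each of its points, $J_\delta$ is contained in finitely many $C^{1,1}$ graphs. Each point $x$ of this part of $J_\delta$ lies on one of the graphs with normal $n(x)$ at $x$.*

*(ii) Any $C^{1,1}$ curve has curvature at most $\Lambda$ at $\mathcal H^1$-almost every point of its intersection with $J$.*

**Examples:**

- *Theorem 3.2 is sharp.* Let $\gamma$ be a $C^{1,1}$ function whose graph has curvature at most $\Lambda$ and upward normal $n(x_1)$, and let $\tau$ be a unit color. The field $\xi=\tau\otimes n(x_1)$ shows that $\tau1_{\{x_2>\gamma(x_1)\}}$ is a $\Lambda$-cartoon. Curvature exactly $\lambda$ also appears when TV-L1 rounds the corners of a gray square [13].
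- *Edges may merge or fade.* Take $M=1$. Let $\xi$ be the upward unit normal to the parabolas $x_2=ax_1^2$, $|a|\le1$, and elsewhere to the vertical translates of the two extreme parabolas. This field is continuous and $|\operatorname{div}\xi|\le2$. Every nondecreasing function of $\max(-1,\min(1,x_2/x_1^2))$ is then a $2$-cartoon. So $J$ may be a single point, or a union of many curves tangent at one point.

### 3.2 Mathematical study

**Lemma 3.3.** *For each $x\in J_\delta$ there is a matrix $P(x)$ of norm $1$ such that*

$$\int_{B_t(y)}|A-P(x)|^2\,d\mu\le Ct\sqrt r\qquad\text{whenever }|y-x|\le r\text{ and }t\le r.\tag{12}$$

**Proof:** If $B_t(y)\subset B_{t'}(y')$ and $t'\le4t$, then (11), applied to both balls, gives

$$\mu(B_t(y))^{1/2}\,|\bar\xi(y,t)-\bar\xi(y',t')|\le Ct^{3/4}.$$

Starting from $B_t(y)$, we double the radius until it lies in $(r/2,r]$, and then we pass to $B_{2r}(x)$. Using (7) and summing a geometric series, we get

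$$\big(\mu(B_t(y))/t\big)^{1/2}\,|\bar\xi(y,t)-\bar\xi(x,2r)|\le Cr^{1/4}.$$

For $y=x$, the first factor is at least $\sqrt\delta$. Hence $\bar\xi(x,t)$ has a limit $P(x)$ as $t\to0$, and $|P(x)-\bar\xi(x,2r)|\le Cr^{1/4}$. With (7) and (11), these two inequalities give (12). Taking $y=x$ and $t=r\to0$ shows that $|P(x)|=1$. ■

The next lemma uses Moser's iteration, which was applied to systems with linear growth in [6].

**Lemma 3.4.** *The function $u$ is locally bounded, and its essential oscillation on $B_{r/2}(x)$ is at most $C\mu(B_r(x))/r$.*

**Proof:** Let $a$ be the mean of $u$ on $B_r(x)$ and let $w=|u-a|$. Let $\beta\ge0$ be smooth, nondecreasing, and constant near $0$ and near $\infty$. The map $\Phi(p)=\beta(|p-a|)(p-a)$ is Lipschitz, and $D\Phi\ge\beta I$. By (3) and (5),

$$\xi:\nabla\Phi(u_\eta)\ge\beta(|u_\eta-a|)\,|\nabla u_\eta|-o(1)\quad\text{in }L^1_{loc}.$$

We multiply by a cutoff $\chi\ge0$ and integrate by parts. Let $G$ be the primitive of $\beta$ vanishing at $0$, so that $G(w)\le w\beta(w)$. The Sobolev inequality gives, as $\eta\to0$,

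$$\|\chi G(w)\|_{L^2}\le C\int(|\nabla\chi|+\Lambda\chi)\,w\beta(w).$$

Letting $\beta(w)\uparrow w^{q-1}$, with $q\ge1$, we obtain $\|\chi w^q\|_{L^2}\le Cq\int(|\nabla\chi|+\Lambda\chi)\,w^q$. Iterating with $q=2^j$ on the discs of radii $(1+2^{-j})r/2$ yields $\operatorname{ess\,sup}_{B_{r/2}}w\le Cr^{-2}\int_{B_r}w$. The Poincaré inequality concludes. ■

**Proof of Theorem 3.1:** Part (i) follows from Lemma 3.4. Assume now that $\theta=\theta(x)>0$, and write $P=P(x)$.

- *Blow-up.* Let $u^r$ be $u(x+r\,\cdot)$ minus its mean on $B_1$. Along a subsequence, $u^r\to w$ in $L^1_{loc}$ and $|Du^r|\rightharpoonup\omega$, where $\omega(B_R)=2\theta R$ for all $R$. By (12), $Dw=P\omega$. Taking the curl gives $P\nabla^\perp\omega=0$.

  Since $\omega$ is not a multiple of the Lebesgue measure, $P$ has rank one. Write $P=\tau\otimes n$ with unit vectors. Then $\omega$ is the product of the Lebesgue measure in the direction $n^\perp$ and of a measure $\omega_1$ in the direction $n$. The identity $\int(1-t^2/R^2)_+^{1/2}\,d\omega_1(t)=\theta$ holds for all $R$, so $\omega_1$ is a Dirac mass $\theta$ at $0$. Thus $w(y)=\frac\theta2\tau\operatorname{sign}(y\cdot n)$, and the whole family $u^r$ converges to $w$.

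- *Convergence of the colors.* For every vector $b$,

  $$\frac d{dt}u_t(y+tb)=\int\rho_t(z-y-tb)\,A(z)\,\frac{z-y}t\,d\mu(z).$$

  Suppose that $|b|\le2$ and $b\cdot n\ge1$. Then $n\cdot(z-y)\ge0$ on the support of the integrand. Replacing $A$ by $P$ and using (12), we find, for $|y-x|\le r$ and $t\le r$,

  $$\frac d{dt}u_t(y\pm tb)=\pm a_\pm(t)\,\tau+O(r^{1/4}/t),\qquad a_\pm(t)\ge0.\tag{13}$$

  Take $y=x$, $b=n$ and $r=t$. The error term is then integrable at $0$. Moreover $u_t(x+tn)-u_t(x-tn)\to\theta\tau$ by the first step, so $a_++a_-$ is integrable as well. Hence $u_t(x\pm tn)$ has a limit $u^\pm$, with $u^+-u^-=\theta\tau$, and

  $$u_t(x\pm tn)=u^\pm\pm b_\pm(t)\,\tau+O(t^{1/4}),\qquad b_\pm(t)\ge0.\tag{14}$$

  The constants in (13) and (14) are uniform for $x\in J_\delta$. Together with the first step, this proves (ii).

- *Hölder continuity.* For $x,y\in J_\delta$ and $r=|x-y|$, we apply (12) on $B_r(y)$, once with $P(x)$ and once with $P(y)$. Since $\mu(B_r(y))\ge\delta r$, we get $|P(x)-P(y)|\le Cr^{1/4}$. ■

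## 4 Regularity and curvature of the edges

### 4.1 Setting

We fix a point of $J_\delta$, and choose coordinates in which it is the origin and $P(0)=\tau_0\otimes e_2$. Let $B=B_{r_1}(0)$, with $r_1$ small. For $x\in J_\delta\cap B$, we choose the signs so that $\tau(x)$ and $n(x)$ are within $1/10$ of $\tau_0$ and $e_2$. Let $m(x)=-n_1(x)/n_2(x)$ be the slope of the edge at $x$.

We set $U=\tau_0\cdot u$, $U^\pm=\tau_0\cdot u^\pm$, and

$$S_p=\{x\in J_\delta\cap B_{r_1/2}(0):\ U^-(x)+\delta/4\le p\le U^+(x)-\delta/4\}.$$

Since $U^+-U^-\ge3\delta/4$ and $u$ is locally bounded, finitely many sets $S_p$ cover $J_\delta\cap B_{r_1/2}(0)$. We will approximate $S_p$ by level lines of $U_\varepsilon$. Throughout, $\varepsilon$ is smaller than a threshold which does not depend on the points considered. By (7),

$$|\nabla U_\varepsilon|\le\mu_\varepsilon\le C/\varepsilon,\qquad|\nabla\mu_\varepsilon|\le C/\varepsilon^2.$$

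**Lemma 4.1.** *There is $\delta_1>0$, independent of $r_1$, with the following property. For each $x\in S_p$, some $y\in B_\varepsilon(x)$ satisfies $U_\varepsilon(y)=p$ and $\varepsilon\mu_\varepsilon(y)\ge2\delta_1$.*

**Proof:** By (14), $\pm\big(U_\varepsilon(x\pm\varepsilon n(x))-p\big)\ge\delta/5$. So $U_\varepsilon(y)=p$ at some point of the segment joining $x-\varepsilon n(x)$ to $x+\varepsilon n(x)$. The bound on $\nabla U_\varepsilon$ gives $|y-x|\le(1-c)\varepsilon$. Then $\rho_\varepsilon(y-\cdot)\ge c'\varepsilon^{-2}$ on $B_{c\varepsilon/2}(x)$, and this ball has mass at least $\delta c\varepsilon/2$. ■

A point $y\in B$ is called *heavy at scale $\varepsilon$* if $\varepsilon\mu_\varepsilon(y)\ge\delta_1$. At such a point,

$$Q(y)=\nabla u_\varepsilon(y)/\mu_\varepsilon(y)$$

is the mean of $A$ for a probability measure bounded by $C\varepsilon^{-1}\mu$ and carried by $B_\varepsilon(y)$. Hence (12) gives

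$$|Q(y)-P(x)|\le Cr^{1/4}\qquad\text{if }x\in J_\delta,\ |y-x|\le r,\ \varepsilon\le r.\tag{15}$$

We now fix $r_1$ so small that $|Q-\tau_0\otimes e_2|\le1/10$ at all heavy points. At these points we may define

$$\nu=\frac{\nabla U_\varepsilon}{|\nabla U_\varepsilon|}=\frac{Q^T\tau_0}{|Q^T\tau_0|},\qquad T=\frac{Qe_2}{|Qe_2|}.$$

The level line of $U_\varepsilon$ through a heavy point is locally a graph with slope at most $1$ in absolute value, and $\nu$ is its upward normal.

### 4.2 Level lines of the blurred image

**Lemma 4.2.** *There is a constant $N$ such that, at each heavy point $y$,*

$$\varepsilon^2|\nu^\perp\cdot\nabla\log\mu_\varepsilon|^2+\varepsilon^2|\nabla T|^2+(1-Q:\xi_\varepsilon)+(1-T\cdot\xi_\varepsilon\nu)\le C\,E(y,N\varepsilon).\tag{16}$$

**Proof:** By (7), the mean of $\mu_\varepsilon$ on $B_{(N-1)\varepsilon}(y)$ is at most $C/(N\varepsilon)$. We choose $N$ so that this is at most $\delta_1/(2\varepsilon)$. As $y$ is heavy, this ball then contains a point $y'$ with $|\nabla\mu_\varepsilon(y')|\ge c/\varepsilon^2$. Write $E=E(y,N\varepsilon)$, which is small by (9).

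The number $1-Q:\xi_\varepsilon$ is a mean of $d$ over $B_\varepsilon(y)\times B_\varepsilon(y)$, so it is at most $CE$. In particular $1-|Q|\le CE$. By (11), $|Q(y)-\bar\xi(y,N\varepsilon)|^2\le CE$, and therefore

$$\int_{B_{N\varepsilon}(y)}|A-Q(y)|\,d\mu\le C\varepsilon\sqrt E.$$

We insert this bound in the two identities

$$\mu_\varepsilon\,\partial_iQ(y)=\int(A-Q(y))\,\partial_i\rho_\varepsilon(y-\cdot)\,d\mu,\qquad
Q(y)\nabla^\perp\mu_\varepsilon(y')=\int(Q(y)-A)\,\nabla^\perp\rho_\varepsilon(y'-\cdot)\,d\mu.$$

The second one holds because $Du$ is curl-free.

The first identity gives $|\nabla Q|\le C\sqrt E/\varepsilon$, hence the bound on $\nabla T$. Since $\mu_\varepsilon Q^T\tau_0$ is a gradient, we also have $|\nu^\perp\cdot\nabla\log\mu_\varepsilon|\le C|\nabla Q|$.

The second identity gives a unit vector $v$ with $|Qv|\le C\sqrt E$. Taking the component along $\tau_0$, we get $|v\cdot\nu|\le C\sqrt E$, and then $|Q\nu^\perp|\le C\sqrt E$. Together with $1-|Q|\le CE$, this yields $|Q-T\otimes\nu|^2\le CE$ and $1-Q:(T\otimes\nu)\le CE$. The last term of (16) is now bounded thanks to (3). ■

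**Lemma 4.3.** *Let $\varepsilon/4\le\varepsilon'\le\varepsilon$. Let $y$ and $y'$ be heavy at scales $\varepsilon$ and $\varepsilon'$ respectively. Assume that they lie on the same vertical line, within $\varepsilon^{1/3}$ of a point $x\in J_\delta\cap B$, and that $U_\varepsilon(y)=U_{\varepsilon'}(y')$. Then $|y-y'|\le4\varepsilon$. If $\varepsilon'=\varepsilon$, then $y=y'$.*

**Proof:** By (12), $\partial_2U_\varepsilon\ge\frac12\mu_\varepsilon-C\varepsilon^{1/12}/\varepsilon$ on $B_{4\varepsilon}(y)$. Moreover $\mu_\varepsilon\ge\delta_1/(2\varepsilon)$ on $B_{c\varepsilon}(y)$. Hence

$$\pm\big(U_\varepsilon(y\pm te_2)-U_\varepsilon(y)\big)\ge ct/\varepsilon\qquad\text{for }0\le t\le4\varepsilon,$$

and likewise at $y'$ with $\varepsilon'$. So the second assertion follows from the first.

Suppose that $l=|y-y'|>4\varepsilon$, and that $y'$ is above $y$; the other case is symmetric. Let $z$ be the midpoint. We integrate (13), with $b=2e_2$, from $t=\varepsilon$ to $t=l/4$:

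$$U_{l/4}(z)\ge U_\varepsilon(y+2\varepsilon e_2)-C\varepsilon^{1/12}|\log\varepsilon|>U_\varepsilon(y).$$

Going down from $y'$, we find in the same way $U_{l/4}(z)<U_{\varepsilon'}(y')$. This is a contradiction. ■

**Lemma 4.4.** *There is $c_0>0$ such that, for each $x\in S_p$, there is a smooth function $\gamma_{x,\varepsilon}$ on $\{|s-x_1|\le c_0\sqrt\varepsilon\}$ with $|\gamma_{x,\varepsilon}(x_1)-x_2|\le2\varepsilon$, whose graph consists of heavy points where $U_\varepsilon=p$.*

**Proof:** We follow the level line through the point given by Lemma 4.1, in both directions, as long as it stays heavy and its abscissa has moved by at most $2c_0\sqrt\varepsilon$. By (10) with $R=\sqrt\varepsilon$, the integral of $E(\cdot,N\varepsilon)$ along this curve is at most $C\varepsilon^{3/2}$. By (16) and the Cauchy–Schwarz inequality, the variation of $\log\mu_\varepsilon$ along it is at most

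$$C\varepsilon^{-1}(c_0\sqrt\varepsilon)^{1/2}(\varepsilon^{3/2})^{1/2}=C\sqrt{c_0}.$$

We choose $c_0$ so that this is less than $\log2$. Then $\varepsilon\mu_\varepsilon>\delta_1$ along the curve, which therefore continues over the whole interval. ■

### 4.3 Comparison with chords

The next lemma is a calibration argument in which the color direction is allowed to turn.

**Lemma 4.5.** *Let $\gamma$ be a smooth function on a compact interval $I$, whose graph lies in $B$ and has upward normal $\nu$. Let $\psi$ be the difference between $\gamma$ and its chord. Let $\hat\tau:I\to\mathbb R^M$ be of class $C^1$, with $|\hat\tau|=1$, and set*

$$\mathcal D=\int_I\big(1-\hat\tau\cdot\xi_\varepsilon(s,\gamma(s))\,\nu\big)\sqrt{1+\gamma'^2}\,ds.$$

*Then, for $0<\alpha<1$,*

$$\frac{1-\alpha}{(1+\max\gamma'^2)^{3/2}}\int_I\psi'^2\le\frac2\alpha\,\mathcal D+\Lambda\int_I|\psi|+\alpha\int_I\psi^2|\hat\tau'|^2.\tag{17}$$

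**Proof:** For $0\le t\le1$, let $\gamma^t=\gamma-t\alpha\psi$, and let $L(t)$ be the length of its graph. Consider the vector field $z(x)=\xi_\varepsilon(x)^T\hat\tau(x_1)$. Let $F(t)$ be its upward flux through the graph of $\gamma^t$, and set

$$W(t)=\int_I\big(1-|z(s,\gamma^t(s))|^2\big)\,ds.$$

Then $F(0)=L(0)-\mathcal D$ and $F(t)\le L(t)-\frac12W(t)$.

We have $\operatorname{div}z=-\hat\tau\cdot g_\varepsilon+\hat\tau'\cdot\xi_\varepsilon e_1$. Since $\hat\tau'\perp\hat\tau$ and the Frobenius norm of $\xi_\varepsilon$ is at most $1$,

$$|\operatorname{div}z|\le\Lambda+|\hat\tau'|\sqrt{1-|z|^2}.$$

Consequently

$$F'(t)=-\alpha\int_I\psi\,\operatorname{div}z(s,\gamma^t(s))\,ds\ge-\alpha\Lambda\int_I|\psi|-\frac12W(t)-\frac{\alpha^2}2\int_I\psi^2|\hat\tau'|^2.$$

In the identity $\int_0^1F=F(0)+\int_0^1(1-t)F'(t)\,dt$, the terms in $W$ can be absorbed, and we obtain

$$\int_0^1\big(L(0)-L(t)\big)\,dt\le\mathcal D+\frac{\alpha\Lambda}2\int_I|\psi|+\frac{\alpha^2}4\int_I\psi^2|\hat\tau'|^2.$$

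On the slopes involved, the second derivative of $q\mapsto\sqrt{1+q^2}$ is at least $\kappa_0=(1+\max\gamma'^2)^{-3/2}$. Since $\int_I\psi'=0$, it follows that

$$L(0)-L(t)\ge\frac{\kappa_0}2\big(1-(1-t\alpha)^2\big)\int_I\psi'^2.$$

Integrating in $t$ and multiplying by $2/\alpha$ gives (17). ■

**Proof of Theorem 3.2 (i):**

- *Flatness at one scale.* Let $x\in S_p$. We apply Lemma 4.5 to $\gamma=\gamma_{x,\varepsilon}$, with $\hat\tau(s)=T(s,\gamma(s))$. By (16) and (10),

  $$\mathcal D\le C\varepsilon^{3/2},\qquad\int|\hat\tau'|^2\le C\varepsilon^{-1/2}.$$

  Let $H=\max|\psi|$. If $H\ge2\varepsilon$, we take $\alpha=\varepsilon/H$ in (17) and get $\int\psi'^2\le CH\sqrt\varepsilon$. Since $H^2\le2c_0\sqrt\varepsilon\int\psi'^2$, we conclude that $H\le C\varepsilon$ in all cases.

- *Comparison of scales.* By Lemma 4.3, $|\gamma_{x,\varepsilon}-\gamma_{x,\varepsilon/4}|\le4\varepsilon$ on the smaller interval. So the slopes of their chords differ by at most $C\sqrt\varepsilon$. By (15), these slopes tend to $m(x)$ as $\varepsilon\to0$. Summing over the scales $4^{-j}\varepsilon$, we obtain

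  $$|\gamma_{x,\varepsilon}(s)-x_2-m(x)(s-x_1)|\le C\varepsilon\qquad\text{for }|s-x_1|\le c_0\sqrt\varepsilon.\tag{18}$$

- *Comparison of points.* Let $B'$ be a small ball centered at $0$, and let $x\ne x'$ belong to $S_p\cap B'$. Choose $\varepsilon$ such that $c_0\sqrt\varepsilon=4|x-x'|$. By Lemma 4.3, $\gamma_{x,\varepsilon}$ and $\gamma_{x',\varepsilon}$ coincide on the intersection of their intervals. This intersection contains $x_1'$ and has length at least $c_0\sqrt\varepsilon$. Hence (18) gives

  $$|m(x)-m(x')|\le C|x-x'|,\qquad|x_2'-x_2-m(x)(x_1'-x_1)|\le C|x-x'|^2.$$

  If $B'$ is small enough, the second inequality implies $|x-x'|\le C|x_1-x_1'|$.

These are the hypotheses of Whitney's extension theorem in the class $C^{1,1}$ [19, Chapter VI, Theorem 4]. It provides a $C^{1,1}$ function $\Gamma$ such that $\Gamma(x_1)=x_2$ and $\Gamma'(x_1)=m(x)$ for all $x\in S_p\cap B'$. ■

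### 4.4 The sharp constant

**Proof of Theorem 3.2 (ii):** The set $J$ is covered by countably many sets of the form $S_p\cap B'$. Two $C^{1,1}$ curves have the same curvature at almost every common point. It is therefore enough to consider the function $\Gamma$ above, at a point $x\in S_p\cap B'$ such that $\Gamma'$ is differentiable at $x_1$ and the projection of $S_p\cap B'$ on the first axis has density $1$ at $x_1$.

We translate the coordinates so that $x_1=0$, and write $m=m(x)$ and $q=\Gamma''(0)$. Fix $\sigma\in(0,1)$, set $\varepsilon=\sigma r^2$, and let $r\to0$. The constants $C$ below do not depend on $\sigma$.

- *A long level line.* Each $s\in[-2r,2r]$ is within $o(r)$ of the projection of $S_p\cap B'$, whereas $c_0\sqrt\varepsilon=c_0\sqrt\sigma\,r$. By Lemma 4.3, the curves of Lemma 4.4 therefore fit together into a single graph $y(s)=(s,\gamma(s))$, $|s|\le2r$, made of heavy points. By (18) and (15),

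  $$|\gamma-\Gamma|\le C\sigma r^2,\qquad|\gamma'-m|\le Cr^{1/4}.$$

  By (10),

  $$\int_{-2r}^{2r}E(y(s),N\varepsilon)\,ds\le C\sigma r^3.\tag{19}$$

  On $I=[-r,r]$, the difference between $\gamma$ and its chord is $\psi=\frac q2(s^2-r^2)+O(\sigma r^2)$, for $r$ small. Using $\big(\int_I\psi\big)^2=\big(\int_Is\psi'\big)^2\le\frac23r^3\int_I\psi'^2$, we get

  $$\int_I\psi'^2\ge\Big(\frac23q^2-C\sigma\Big)r^3,\qquad\int_I|\psi|\le\Big(\frac23|q|+C\sigma\Big)r^3,\qquad|\psi|\le Cr^2.\tag{20}$$

- *Translations along the edge.* We claim that, for $r$ small and $0\le k\le r^2$,

  $$\int_I|T(y(s+k))-T(y(s))|^2\,ds\le C\sqrt\sigma\,r^3.\tag{21}$$

  Write $y=y(s)$ and $y'=y(s+k)$. By (3), the integrand is at most

  $$C\big(1-Q(y):\xi_\varepsilon(y')\big)+C\big(1-Q(y'):\xi_\varepsilon(y')\big).$$

  The integral of the second term is at most $C\sigma r^3$, by (16) and (19).

  For the first term, let $h_0=k(1,m)$. For $r$ small, $|y'-y-h_0|\le Cr^{9/4}\le\varepsilon$. Hence

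  $$1-Q(y):\xi_\varepsilon(y')\le C\varepsilon^{-3}\int_{|h-h_0|\le3\varepsilon}\int_{B_\varepsilon(y)}d(w,w+h)\,d\mu(w)\,dh.$$

  We integrate in $s$, as in Corollary 2.5, and apply (8) on $B_R(x)$ with $R=4r/\sqrt\sigma$. The point is that $P(x)h_0=0$. So (12) gives $\int_{B_{2R}(x)}|Ah|\,d\mu\le Cr^2R^{5/4}+C\varepsilon R$. The integral of the first term is thus at most

  $$C\big(r^4/R+r^2R^{5/4}+\varepsilon R\big)\le C\sqrt\sigma\,r^3+o(r^3).$$

  This proves (21).

- *Conclusion.* Let $\bar T(s)$ be the mean of $T\circ y$ on $[s,s+r^2]$. Since $T$ stays close to $\tau_0$, we have $|\bar T|\ge1/2$, and we set $\hat\tau=\bar T/|\bar T|$. By (21),

  $$\int_I|\hat\tau-T\circ y|^2\le C\sqrt\sigma\,r^3,\qquad\int_I|\hat\tau'|^2\le C\sqrt\sigma/r.$$

  By (3), (16) and (19), it follows that $\mathcal D\le C\sqrt\sigma\,r^3$. We insert these bounds and (20) in (17), divide by $r^3$ and let $r\to0$:

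  $$\frac{1-\alpha}{(1+m^2)^{3/2}}\Big(\frac23q^2-C\sigma\Big)\le\frac23\Lambda|q|+\frac{C\sqrt\sigma}\alpha.$$

  Letting $\sigma\to0$ and then $\alpha\to0$, we obtain $|q|(1+m^2)^{-3/2}\le\Lambda$. ■

## 5 Applications to color image denoising and decomposition

### 5.1 The color ROF and TV-L1 models

By Proposition 2.2, Theorems 3.1 and 3.2 apply to every minimizer of (2), with $\Lambda=\lambda$. They apply to the minimizer of (1), for bounded $f$, with $\Lambda=\|f-u\|_\infty/\lambda$. No other regularity of $f$ is needed, and the curvature bound does not involve the number of channels.

In particular, if $f$ has a single point which is neither a continuity point nor a jump point, such as a corner or a junction, then $f$ is not a minimizer of (2) for any $\lambda$.

### 5.2 Creation of colors

For a grayscale image with finitely many levels, TV-L1 always has a minimizer which uses only these levels [11, 12]. Darbon [12] imposes the analogous property as a constraint in color, and [14] drops this constraint. The next result shows that the outcome is then very different.

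**Proposition 5.1.** *Let $\Omega$ be the unit disc, divided into three sectors with vertex $0$. Let $f$ be equal on these sectors to three non-collinear colors $a_1,a_2,a_3$. For all large enough $\lambda$, no minimizer of (2) takes only finitely many values. The same holds for (1) when $\lambda$ is small enough.*

**Proof:** Otherwise there are finitely valued cartoons $u_j$ such that $u_j\to f$ in $L^1$ and $|u_j|_{TV}\le|f|_{TV}$, as we see by comparing the energies of $u_j$ and $f$. Here $|f|_{TV}$ is the perimeter $\Pi$ of the triangle $a_1a_2a_3$.

We first show that each $u_j$ locally takes its values in a line. Near a continuity point, it is constant. Its jump set is equal to some $J_\delta$, and $\tau$ takes finitely many values there. By Theorem 3.1 (iii), $\tau=\pm\tau(x)$ near a jump point $x$. Since $Du_j$ has only a jump part, the component of $u_j$ orthogonal to $\tau(x)$ is constant near $x$.

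We can therefore mollify $u_j$ to obtain smooth maps $v_j$, defined on discs which exhaust $\Omega$, such that

$$\operatorname{rank}\nabla v_j\le1,\qquad v_j\to f\ \text{ in }L^1_{loc},\qquad\int|\nabla v_j|\le\Pi.$$

By Fatou's lemma, there are a radius $R$ and a subsequence such that $v_j\to f$ almost everywhere on $\partial B_R$ and the loops $v_j|_{\partial B_R}$ have length at most $\Pi+o(1)$. After reparametrization and a further extraction, these loops converge uniformly. The limit passes through $a_1,a_2,a_3$ and has length at most $\Pi$. It is thus the boundary of the triangle, traversed once.

Project on the plane of the triangle. For large $j$, the projected loop has winding number $\pm1$ around every point of a fixed small disc. The projection of $v_j(B_R)$ must contain this disc. But it has zero area, because $\operatorname{rank}\nabla v_j\le1$. ■

### 5.3 The role of the coupling

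The last result shows that junctions are excluded by the Frobenius norm, and not by the mere fact that the channels are coupled. Its proof is a calibration in the spirit of Lawlor and Morgan [16].

**Proposition 5.2.** *Let $\Omega$ be the unit disc, let $a_1,a_2,a_3\in\mathbb R^2$ be non-collinear, and let $f=\nabla\max_i(a_i\cdot x)$. In (2), replace the Frobenius norm of $Du$ by the sum of its singular values. Then $f$ is the unique minimizer for all $\lambda\ge3$.*

**Proof:** The measure $Df$ is carried by three radii. On each of them it is a positive multiple of $n\otimes n\,\mathcal H^1$, with $n\perp x$. The field $\xi=I-x\otimes x$ has operator norm at most $1$ and zero normal trace. It satisfies $\xi:(n\otimes n)=1$ on the three radii, and $-\operatorname{div}\xi=3x$. So $3x$ is a subgradient at $f$ of the modified total variation. Since $|3x|<\lambda$ in $\Omega$, every $u\ne f$ has a larger energy than $f$. ■

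This image satisfies the hypotheses of Proposition 5.1. For large $\lambda$, TV-L1 thus returns it unchanged with the nuclear norm, and creates infinitely many colors with the Frobenius norm. Other fidelity terms can be treated as in Proposition 2.2 whenever they produce a bounded subgradient. This is the case for the Osher–Solé–Vese model [17] with $f\in L^2$, where $g=-\Delta^{-1}(f-u)/\lambda$ belongs to $H^2(\Omega)\subset L^\infty(\Omega)$.
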